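# A Total Variation Invariance Principle for Multitaper Spectral Estimates of Non-Gaussian Time Series

Claude

*Autonomous unpublished manuscript*

***Abstract*—Whittle methods treat spectral estimates as independent gamma variables, a model derived for Gaussian series. We approximate the joint distribution of these estimates, in total variation, for series that may be nonlinear and far from Gaussian. We assume stretched-exponential tails and mixing, and a local lower bound on densities. Consider an estimate with $K$ sine, Bartlett or Daniell tapers, computed from $N$ observations and evaluated once per bandwidth across the whole frequency range. We prove that it is within $(\log N)^C/\sqrt K$ of the estimate from a Gaussian series with the same spectrum, after an explicit linear correction of the covariance. For linear processes and $K\le\sqrt N$, it suffices to remove a common scale factor, and the Daniell estimate then follows the independent gamma model to the same accuracy. The distribution of every scale-invariant procedure, including lasso selection with a data-driven penalty, can then be read from that model. A lower bound for skewed white noise shows that the exponent $1/2$ is optimal and that the approximation fails for bounded $K$.**

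***Index Terms*—Invariance principle; multitaper spectral estimates; nonlinear time series; total variation; Whittle likelihood.**

## I. Introduction

Many estimators of the spectral density function (SDF) are built in two stages. A raw estimate is computed at a large number of frequencies, and a regression model is then fitted to it. Tang, Craigmile and Zhu [1] combine the Whittle likelihood [2] with multitaper (MT) estimates [3] and a lasso penalty. Their likelihood and both of their tuning rules come from a working model in which the raw estimates are independent gamma variables. A simulation with exponential innovations suggests that the method is insensitive to non-Gaussianity. This raises a question that concerns every two-stage method: what is the joint distribution of the raw estimates when the series is not Gaussian?

Classical theory answers this for a fixed number of frequencies [4], [5]. For a growing number, the usual approach is to study one statistic at a time. Examples are the empirical distribution of Fourier coefficients [6], the maximum of the periodogram [7], sums of nonlinear functions of the periodogram [8], the largest deviation of a smoothed estimate [9], and portmanteau statistics [10]. For spectral averages, non-Gaussianity enters the limit through fourth cumulants. This term cancels in ratio statistics of linear processes [11], and can be corrected for in more general processes [12].

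A bound in total variation covers all statistics at once. For Gaussian series, such bounds underlie the asymptotic equivalence results of [13] and [14]. For polynomials in independent variables, Nourdin and Poly [16] and Bally and Caramellino [17] strengthen the invariance principle of [15] to total variation. Those theorems concern a fixed number of polynomials. An MT estimate with $K$ tapers consists of about $N/(2K)$ quadratic forms, one for each band. A normal approximation is not available when $K=o(\sqrt N)$, because even independent gamma variables then have a detectable total skewness.

We prove an invariance principle that allows $N/(\log N)^C$ quadratic forms and dependent variables. Under the tail, mixing and density conditions of Section II, the law of the MT estimate over all bands is determined by the SDF and the covariance matrix of the estimate, up to an error $(\log N)^C/\sqrt K$. No closeness to a Gaussian process is required. For linear processes and Daniell tapers, the working model of [1] is accurate on this grid of bands, apart from a common scale factor. We know of no earlier total variation result for a non-Gaussian series in this range of dimensions.

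The proof has two parts. The first is an integration by parts inequality whose cost per derivative is a power of $\log N$, whatever the number of bands. It uses Nummelin splitting [18], as do [16] and [17]. The second is an expansion in diagrams, in which each further edge gains a factor $K^{-1/2}$. Its basic step comes from Edgeworth expansions by Stein's method [19], [20]. Similar steps are iterated in random matrix theory [21].

Sections II and III define the processes and the estimates. Section IV states the theorems, Section V applies them to penalized Whittle estimation, and Section VI discusses their limits. The Appendices contain the proofs.

## II. Models for the time series

Let
$$X_t=\sum_{j\in\mathbb Z}\psi_jU_{t-j},$$
where $\{U_t\}$ is strictly stationary with mean zero and variance one. The $U_t$ need not be independent or uncorrelated, and $X=U$ is allowed. Let $S$ be the SDF of $X$, and put $\hat\psi(f)=\sum_j\psi_je^{-i2\pi fj}$. The letters $c$ and $C$ denote positive constants that do not depend on $N$ or $K$.

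**Assumption (A1).** For all $j$, $f$ and $p\ge1$,
$$|\psi_j|\le Ce^{-c|j|^c},\qquad |\hat\psi(f)|\ge c,\qquad (\mathbb E|U_0|^p)^{1/p}\le Cp^C .$$

**Assumption (A2).** There are a bounded interval $I$ and a process $e_t\in\{0,1\}$, possibly on an enlarged probability space, such that:

1. $\{(U_t,e_t)\}$ is stationary, with $\beta$-mixing coefficients $\beta(l)\le Ce^{-cl^c}$;
2. given $\{e_t\}$ and $\{U_t:e_t=0\}$, the remaining $U_t$ are independent and uniform on $I$;
3. $P(e_0=e_l=1)\ge c$ for all $l$.

The marks $e_t$ express a local lower bound on densities. They may be rare, and the distribution is otherwise allowed to have jumps and atoms.

**Proposition 1.** *Assumption (A2) holds in each of the following cases.*

1. *The $U_t$ are independent and identically distributed (IID), and their law dominates a positive multiple of Lebesgue measure on some interval.*
2. *The $U_t$ are independent given a stationary state process $\{V_t\}$ with the above mixing rate. The conditional law of $U_t$ is a fixed function of $V_t$, and dominates a fixed positive multiple of Lebesgue measure on $I$.*
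3. *$\{U_t\}$ is a Markov chain of order $r$ with the above mixing rate. Its transition density is bounded below on $I^{r+1}$, and $I^r$ has positive stationary probability.*

Case 1 includes the autoregressions simulated in [1], with Gaussian or exponential innovations. Cases 2 and 3 include regime-switching models and contractive threshold autoregressions with, for example, Laplace noise. See [22] for mixing properties of such models.

## III. Multitaper spectral estimation

Given $X_1,\dots,X_N$ and a symmetric array $w$, put
$$\widehat S(f)=\frac1N\sum_{s,t=1}^Nw(s,t)X_sX_t\cos\{2\pi f(s-t)\}.$$
The MT estimate with real orthonormal tapers $h_{k,t}$, $k=1,\dots,K$, has $w(s,t)=(N/K)\sum_kh_{k,s}h_{k,t}$. For the tapers below its bandwidth is of order $K/N$. We therefore set
$$q=\lfloor N/K\rfloor,\qquad d=\lfloor q/2\rfloor+1,\qquad f_j=j/q,$$
and study the vector $\widehat{\boldsymbol S}=(\widehat S(f_0),\dots,\widehat S(f_{d-1}))^T$.

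**Definition 1.** *Let $\rho(s,t)=\min(|s-t|,N-|s-t|)$. The array $w$ is **regular** if*
$$|w(s,t)|\le C\min\{1,q/\rho(s,t)\},\tag{W1}$$
$$\sum_{t=1}^{N-h}w(t,t+h)^2\ge cN\quad(0\le h\le q/2),\tag{W2}$$
$$\sum_{t=1}^{N-h}|w(t,t+h)-1|\le C(q\log N+Kh)\quad(h\ge0).\tag{W3}$$

**Proposition 2.** *The following arrays are regular, with absolute constants.*

1. *Sine tapers [23]: $h_{k,t}=\{2/(N+1)\}^{1/2}\sin\{\pi kt/(N+1)\}$, once $K$ exceeds an absolute constant.*
2. *Bartlett tapers: $N=Kq$, and the tapers are the normalized indicators of $K$ consecutive segments of length $q$.*
3. *Daniell tapers: $N=Kq$, $K$ is odd, and $w(s,t)=K^{-1}\sum_{|k|<K/2}e^{i2\pi k(s-t)/N}$. This averages $K$ adjacent periodogram ordinates.*
4. *The truncated lag window $w(s,t)=1\{|s-t|\le q/2\}$.*

In the last case $\widehat{\boldsymbol S}$ is in one-to-one correspondence with the sample autocovariances at lags $0,\dots,d-1$. Both propositions are proved in Appendix A.

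## IV. Theory

Let $\widehat{\boldsymbol S}_G$ be the same estimate computed from a zero-mean Gaussian series with SDF $S$. The two estimates have the same mean $\mu$. Denote their covariance matrices by $\Sigma$ and $\Sigma_G$. We write $d_{\rm TV}$ for the total variation distance between the laws of two random vectors, and use the principal matrix square root.

**Theorem 1.** *Assume (A1) and (A2), and let $w$ be regular. For all $N\ge3$ and $1\le K\le N$,*
$$d_{\rm TV}\Big(\widehat{\boldsymbol S},\ \mu+(\Sigma\Sigma_G^{-1})^{1/2}(\widehat{\boldsymbol S}_G-\mu)\Big)\le\frac{(\log N)^C}{\sqrt K}.\tag{1}$$
*The constant $C$ depends only on $I$ and the constants in the assumptions.*

Thus two such processes with the same cumulants of orders two and four cannot be distinguished by any function of $\widehat{\boldsymbol S}$, once $K$ exceeds a sufficiently large power of $\log N$. Their other cumulants may differ.

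For linear processes the correction can be replaced by a change of scale. Define
$$d^*_{\rm TV}(Y,Y')=d_{\rm TV}(Y/|Y|,\,Y'/|Y'|).$$
Let $\boldsymbol S_W=(S(f_j)G_j)_j$ denote the Whittle model. Here the $G_j$ are independent, with law $\chi^2_{2K}/(2K)$ if $0<f_j<1/2$ and law $\chi^2_K/K$ otherwise.

**Theorem 2.** *In Theorem 1, suppose also that the $U_t$ are IID. Then*
$$d^*_{\rm TV}(\widehat{\boldsymbol S},\widehat{\boldsymbol S}_G)\le(\log N)^C\Big(\frac1{\sqrt K}+\frac KN\Big).\tag{2}$$
*For Daniell tapers with $K\le\sqrt N$,*
$$d^*_{\rm TV}(\widehat{\boldsymbol S},\boldsymbol S_W)\le\frac{(\log N)^C}{\sqrt K}.\tag{3}$$

Apply (2) to the truncated lag window, with $q$ of order $\max(m,N^{1/3})$. It shows that the joint law of the first $m$ sample autocorrelations of such a linear process is within
$$(\log N)^C\big(\sqrt{m/N}+N^{-1/3}\big)$$
of its Gaussian counterpart. This tends to zero for $m$ as large as $N$ divided by a power of $\log N$.

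**Theorem 3.** *Let $X=U$ be IID, satisfy (A1), and have $\mathbb EU_0^3\ne0$. Use Bartlett or Daniell tapers. For every $\epsilon>0$ there are $c_\epsilon>0$ and $q_0$ such that, whenever $q\ge q_0$, the left sides of (1) and (2) are at least $c_\epsilon K^{-1/2-\epsilon}$.*

The exponent $1/2$ is therefore optimal, and $K\to\infty$ is necessary. With $K=1$, the normalized periodogram of skewed noise stays a positive distance from the Whittle model. Some density condition is also necessary in Theorem 1: for $\pm1$ noise the estimate takes finitely many values.

## V. Penalized Whittle multitaper estimation

Let $\boldsymbol\phi=(\phi_1,\dots,\phi_p)^T$ be any dictionary with $\phi_1=1$. On the grid of Section III, the estimator of [1] minimizes
$$\sum_{0<f_j<1/2}\Big\{\boldsymbol\phi^T(f_j)\boldsymbol\beta+\widehat S(f_j)e^{-\boldsymbol\phi^T(f_j)\boldsymbol\beta}\Big\}+\lambda\sum_{l=2}^p|\beta_l| .$$
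Let $\lambda$ be fixed, or chosen by the generalized information criterion of [1] with the intercept always counted. Break ties by a rule that does not involve the intercept.

**Corollary 1.** *Under the conditions for (3), the joint law of $(\hat\lambda,\hat\beta_2,\dots,\hat\beta_p)$ is within $(\log N)^C/\sqrt K$ in total variation of its law in the independent gamma model. Under the conditions for (2), it is within the bound (2) of its law for a Gaussian series. Neither bound depends on $p$ or on the dictionary.*

*Proof.* Multiplying the data by $b>0$ adds $\log b$ to the fitted intercept. It adds a constant, independent of $\lambda$, to the minimized criterion. The stated vector is therefore a function of $\widehat{\boldsymbol S}/|\widehat{\boldsymbol S}|$. ∎

The same argument applies to every scale-invariant test or confidence set based on $\widehat{\boldsymbol S}$. For bounded losses it transfers both upper and lower risk bounds for scale-invariant procedures.

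## VI. Discussion

Tapers are usually chosen to balance bias and variance. The theorems give averaging a further role. A polylogarithmic number of tapers removes every effect of non-Gaussianity on the joint law, except for the effect on the covariance matrix.

The exponent $C$ has not been optimized, so the bounds are not numerical guarantees for small $K$. We have not shown that $K\to\infty$ arbitrarily slowly is sufficient. The grid has one point per bandwidth, whereas [1] evaluates the estimate at every Fourier frequency, and we make no claim for that finer grid. Long memory and polynomial tails are outside our assumptions, and we have not checked Definition 1 for Slepian tapers.

## Appendix A: Proofs of Propositions 1 and 2

*Proposition 1.* In cases 1 and 2, write the conditional law as a mixture with a fixed positive weight on the uniform law on $I$. Let $e_t$ indicate that component.

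In case 3, suppose that the transition density $g$ is at least $c$ on $I^{r+1}$. Given the chain, mark transition $t$ independently with probability
$$c\,1\{U_{t-r},\dots,U_t\in I\}\big/g(U_t\mid U_{t-r},\dots,U_{t-1}).$$
In the joint density of the path and the marks, a marked transition contributes $c\prod_{s=t-r}^t1_I(U_s)$. Put $e_t=1$ if all $r+1$ transitions involving $U_t$ are marked. This factorization gives condition 2 of (A2). The marks are local functions of the chain and of independent randomizers, so the mixing rate is preserved. Finally, $P(e_0=e_l=1)$ is positive for each $l$, since the chain can remain in $I$, and it converges to $P(e_0=1)^2$. ∎

*Proposition 2.* For sine tapers,
$$w(s,t)=\frac N{N+1}\{D(s-t)-D(s+t)\},\qquad D(l)=\frac1K\sum_{k=1}^K\cos\frac{\pi kl}{N+1}.$$
Summing the geometric series gives $|D(l)|\le C\min\{1,q/\operatorname{dist}(l,2(N+1)\mathbb Z)\}$. For $l=s+t$ this distance is at least $|s-t|$, which proves (W1). The same bound and $|D(h)-1|\le\pi Kh/N$ give (W3). If $K\ge2$ and $0\le h\le q/2$, then $D(h)\ge1/4$, while $\sum_tD(2t+h)^2\le CN/K$. This gives (W2) for large $K$.

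For Daniell tapers, $w(t,t+h)=\sin(\pi h/q)/\{K\sin(\pi h/N)\}$. This satisfies (W1), is at least $2/\pi$ for $h\le q/2$, and differs from one by at most $C\min(1,h^2/q^2)$. The other two cases follow by counting pairs. ∎

## Appendix B: Reduction to quadratic forms

*Conventions.* Put $L=\log N$ and $n=\lceil L\rceil$. In proving Theorems 1 and 2 we may assume that $N$ is large and that $K\ge L^{C_0}$, since otherwise the bounds exceed one after increasing $C$. The constant $C_0$ is chosen last, and the constants in the lemmas do not depend on it.

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm. The notation $\|\cdot\|_p$ means the $L^p$ norm of the operator norm for the random matrices of Appendix C, and of the Euclidean norm otherwise. A quantity is *negligible* if it is $O(e^{-cL^3})$. It remains negligible after multiplication by $e^{CL^2}$.

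*Lag coordinates.* For $0\le h<d$ let
$$B_h(s,t)=N^{-1/2}w(s,t)\,1\{s-t\equiv\pm h \bmod q\}.$$
These matrices have disjoint supports, and
$$\widehat S(f_j)=N^{-1/2}\sum_h(X^TB_hX)\cos(2\pi jh/q).\tag{4}$$
The transform (4) is invertible, and the theorems are unaffected by an invertible linear change of coordinates. From now on $\mu$, $\Sigma$ and $\Sigma_G$ refer to the vector $(X^TB_hX)_h$. We often use $d\le N/K$.

*Interpolation.* Let $U^G$ be an independent Gaussian process with the covariance $\gamma_U$ of $U$. By (A2), $\operatorname{var}(\sum a_tU_t)\ge c|a|^2$, so the SDF of $U$ is bounded below. The covariance inequality for mixing sequences [22] shows that $\gamma_U$ decays at a stretched-exponential rate and that the fourth cumulants are absolutely summable. The Hilbert–Schmidt bound on the distance between Gaussian laws gives $\beta_{U^G}(l)^2\le C\sum_{k\ge l}k\gamma_U(k)^2$. Hence $(U,U^G)$ also mixes at a stretched-exponential rate.

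For $0\le\theta\le\pi/2$ put
$$x=U\cos\theta+U^G\sin\theta,\qquad \dot x=dx/d\theta .$$
Then $\mathbb E\dot x_ux_v=0$ for all $u,v$. With $x$ in place of $U$, the lag coordinates have mean $\mu$ and covariance
$$\Sigma_\theta=\Sigma_G+\Delta\cos^4\theta,$$
where $\Delta_{hh'}=\sum\operatorname{cum}(X_s,X_t,X_{s'},X_{t'})B_h(s,t)B_{h'}(s',t')$. Disjointness of the supports and summability of the cumulants give
$$\sum_{h,h'}|\Delta_{hh'}|\le C.\tag{5}$$

*Truncation.* Choose an integer $\ell\le L^C$ for which all mixing coefficients at lag $\ell$, and $\sum_{|j|\ge\ell}|\psi_j|$, are at most $\exp(-L^{20})$. Let $\mathcal U=\{1-\ell,\dots,N+\ell\}$, a set of at most $2N$ sites. Define
$$\Psi=(\psi_{t-u})_{1\le t\le N,\,u\in\mathcal U},\qquad A_h=\Psi^TB_h\Psi,\qquad Y=(x^TA_hx)_{h}.$$
The vector $Y$ differs from the untruncated lag coordinates by a vector of negligible $L^2$ norm.

Let $\bar A_h$ be the entrywise absolute value of $A_h$. For $a\in\mathbb R^d$ put $A_a=\sum a_hA_h$ and $\bar A_a=\sum|a_h|\bar A_h$. With $m=\lceil N/\sqrt K\rceil$, we have:

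- **(Q1)** Every row of $\bar A_h$ has sum at most $CLN^{-1/2}$.
- **(Q2)** Every row of $\bar A_a$ has norm at most $C|a|N^{-1/2}$. In particular, $|\bar A_a|\le C|a|$ and $\sum_hA_h(u,v)^2\le C/N$.
- **(Q3)** $|A_a|\ge c|a|$.
- **(Q4)** The part of $\bar A_a$ with $|u-v|>m$ has Euclidean norm at most $L^CK^{-1/4}|a|$.

To see this, first consider the matrices $B_h$. Summing (W1), or its square, over a residue class gives (Q1) and (Q2), and (W2) gives (Q3). Also, (W1) gives
$$\sum_{|s-t|>m/2}B_h(s,t)^2\le C(q/m+L/K).$$
The upper bounds pass to $A_h$ because $\sum|\psi_j|\le C$ and the tail of $\psi$ beyond $m/4$ is negligible. The lower bound passes to $A_h$ because the eigenvalues of $\Psi\Psi^T$ are bounded below.

*A Gaussian component.* After a modification on an event of negligible probability, we can write
$$x_u=\xi_u+\sigma\chi_uZ_u,\qquad u\in\mathcal U.\tag{6}$$
Here the $Z_u$ are IID standard normal and independent of a $\sigma$-field $\mathcal G$. The $\xi_u$, the $\chi_u\in\{0,1\}$ and the $x_u$ outside $\mathcal U$ are $\mathcal G$-measurable. Moreover,
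$$L^{-C}\le\sigma\le1,\qquad P(\chi_u=\chi_v=1)\ge L^{-C},$$
$x$ is centered, and $(x,\chi)$ obeys the same moment and mixing bounds as before.

For $\theta>\pi/4$, split a white noise off $U^G$ and take $\chi_u=1$. For $\theta\le\pi/4$, consider the normal law centered at the midpoint of $I$ with standard deviation $L^{-2}$. The uniform law on $I$ is a mixture that gives weight $cL^{-2}$ to this law conditioned on $I$. At sites with $e_u=1$, let $\chi_u$ indicate that component. Removing the conditioning changes a site with probability at most $e^{-cL^4}$.

All integrands to which we apply this modification have $L^2$ norm at most $e^{CL^2}$. It therefore has a negligible effect, and we make it without further comment.

The conditional variance of $a^TY$ given $\mathcal G$ is at least $2\sigma^4\sum\chi_u\chi_vA_a(u,v)^2$. With (Q2), (Q3) and (5), this shows that the eigenvalues of $\Sigma_\theta$ lie in $[L^{-C},C]$.

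A *damped version* of $x$ is obtained by multiplying the coordinates in one interval of at most $4n\ell$ sites by fixed numbers in $[0,1]$. On that interval we set $\chi_u=0$ and add the $Z_u$ to $\mathcal G$.

## Appendix C: Integration by parts

The lemmas in this appendix use only (Q1)–(Q4) and (6), and they also hold for damped versions of $x$. Define
$$J_{uh}=\frac{\partial Y_h}{\partial Z_u}=2\sigma\chi_u(A_hx)_u,\qquad M=J^TJ,\qquad \bar M=\mathbb EM,\qquad Q=I_d-\bar M^{-1}M .$$

**Lemma 1.** *For $p\le L^{10}$, we have $\|J\|_p+\|\bar M^{-1}\|\le L^C$ and $\|Q\|_p\le1/4$.*

*Proof.* It suffices to take $p=L^{10}$. Conditioning on $\mathcal G$ gives
$$a^T\bar Ma\ge4\sigma^4\sum_{u,v}P(\chi_u=\chi_v=1)A_a(u,v)^2\ge L^{-C}|a|^2 .$$
Here we used (Q3). By (Q2), a damped interval removes at most $L^C|a|^2/N$ from $|A_a|^2$.

For independent centered random matrices $T_i$ with dimensions at most $2N$, symmetrization and the noncommutative Khintchine inequality [24] give
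$$\Big\|\sum T_i\Big\|_p\le C\sqrt p\,\Big\|\,\big\|\textstyle\sum T_iT_i^T\big\|^{1/2}+\big\|\sum T_i^TT_i\big\|^{1/2}\Big\|_p .\tag{7}$$
We use this for summands that depend on stretches of the process at least $\ell$ apart. Berbee's coupling [22] replaces them by independent copies outside an event of probability $CN\exp(-L^{20})$. The resulting $L^p$ error is negligible.

Let $A'_h$ be obtained from $A_h$ by deleting a fixed set of entries. The matrix with columns $A'_hx$ equals $\sum_vx_vH_v$, where the $H_v$ are deterministic and
$$\Big\|\sum_vH_vH_v^T\Big\|\le\sum_h\|A'_h\|^2\le\frac{CL^2}K,\qquad \Big\|\sum_vH_v^TH_v\Big\|=\sup_{|a|=1}|A'_a|^2 .$$
The first bound uses (Q1). Split $v$ into residue classes modulo $\ell$ and apply (7). The $L^p$ norm of this matrix is at most
$$L^C\Big(K^{-1/2}+\sup_{|a|=1}|A'_a|\Big).\tag{8}$$
Multiplying its rows by $\chi_u$ cannot increase the norm. In particular, $\|J\|_p\le L^C$.

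By (Q4) and (8), deleting the entries with $|u-v|>m$ changes $J$, and hence $M$, by at most $L^CK^{-1/4}$ in $L^p$. Here and below, (8) is also used with $2p$ in place of $p$.

Divide the rows of the remaining matrix into at most $3\sqrt K$ consecutive blocks of length $m$, the last possibly shorter. By (Q2) and (8), the Gram matrix $M_i$ of block $i$ has $\|M_i\|_p\le L^CK^{-1/2}$. It depends only on the sites in blocks $i-1$, $i$ and $i+1$. Apply (7) to $M_i-\mathbb EM_i$, separately for the four residue classes of $i$ modulo $4$. This gives
$$\|M-\bar M\|_p\le L^CK^{-1/4}.$$
The bound on $Q$ follows when $C_0$ is large. ∎

Call a smooth function $F:\mathbb R^d\to[-1,1]$ *admissible* if $|\nabla^kF|\le e^{CL^2}$ for all $k\le4n$.

**Lemma 2.** *Let $F$ be admissible and $1\le k\le4n$. Let $\Gamma$ be a tensor of order $k$ whose entries are polynomials in $Z$ of degree at most $10n$, with $\mathcal G$-measurable coefficients. Then*
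$$|\mathbb E\langle\Gamma,\nabla^kF(Y)\rangle|\le L^{Ck}\|\Gamma\|_2 .$$

*Proof.* Let $\delta(v)=\sum_u(Z_uv_u-\partial v_u/\partial Z_u)$ be the adjoint of $\nabla_Z$. We use two standard facts [25], [26], both conditionally on $\mathcal G$. First,
$$\mathbb E|\delta(v)|^2\le\mathbb E|v|^2+\mathbb E|\nabla_Zv|^2,\tag{9}$$
and the right side is at most $(D+1)\mathbb E|v|^2$ if $v$ is a polynomial of degree $D$. Second, hypercontractivity gives $\|v\|_{2+1/D}\le2\|v\|_2$ for such a polynomial. Both facts hold for values in any Euclidean space, with the same constants.

Put $r=\lceil L^3\rceil$ and $R=\sum_{i<r}Q^i\bar M^{-1}$. Then $R$ is a polynomial in $Z$, and $RM=I_d-Q^r$. For smooth $\Phi$ we have $\nabla_Z[\Phi(Y)]=J\nabla\Phi(Y)$, so
$$\nabla\Phi(Y)=RJ^T\nabla_Z[\Phi(Y)]+Q^r\nabla\Phi(Y).$$
Set $\Gamma_0=\Gamma$ and $\Gamma_{j+1}=\delta(JR^T\Gamma_j)$, with the matrices acting on the first index. Then
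$$\mathbb E\langle\Gamma_j,\nabla^{k-j}F\rangle=\mathbb E\langle\Gamma_{j+1},\nabla^{k-j-1}F\rangle+\mathbb E\langle\Gamma_j,Q^r\nabla^{k-j}F\rangle .\tag{10}$$

Each step raises the degree by at most $2r$, so all degrees are at most $D=10n+8nr\le CL^4$. Put $p=4D+2$, so that $1/p+1/(2+1/D)=1/2$. Hölder's inequality and the two facts give
$$\mathbb E(|\Gamma_j|^2\mid\mathcal G)^{1/2}\le \Lambda^j\,\mathbb E(|\Gamma|^2\mid\mathcal G)^{1/2},\qquad \Lambda=2\sqrt{D+1}\;\mathbb E(\|JR^T\|^p\mid\mathcal G)^{1/p}.$$
Since $2pr\le L^{10}$, Lemma 1 gives $\|R\|_{2p}\le L^C$, and hence $\|\Lambda\|_p\le L^C$. Note that $p\ge4k$.

Now sum (10) over $j<k$. The final term $\mathbb E[\Gamma_kF(Y)]$ is at most $L^{Ck}\|\Gamma\|_2$ in absolute value. The $j$th error term is at most $e^{CL^2}4^{-r}L^{Cj}\|\Gamma\|_2$. ∎

The next lemma removes both the truncation and a small smoothing noise.

**Lemma 3.** *Let $W$ be an $\mathbb R^d$-valued affine function of $Z$ with $\mathcal G$-measurable coefficients, where $\mathcal G$ may be enlarged by independent variables. If $\|W\|_2\le N^{-2}$, then $d_{\rm TV}(Y,Y+W)\le1/N$.*

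*Proof.* Let $\varphi$ equal one on $[0,1/2]$ and zero on $[3/4,\infty)$, and be linear in between. Put $\Xi=\varphi(\|Q\|)1\{|\nabla_ZW|\le1/N\}$. The indicator is $\mathcal G$-measurable. Since $\|\nabla_ZW\|_2\le\|W\|_2$ in Euclidean norm, Lemma 1 gives $P(\Xi\ne1)\le2N^{-2}$.

Where $\Xi>0$, the singular values of $J_s=J+s\nabla_ZW$ lie in $[L^{-C},L^C]$ for $0\le s\le1$. Put $v=\Xi J_s(J_s^TJ_s)^{-1}W$. For smooth $F$ with bounded gradient and $|F|\le1$,
$$\frac d{ds}\mathbb E[\Xi F(Y+sW)]=\mathbb E[F(Y+sW)\delta(v)].$$
By (Q2), $\sum_u\|\partial J/\partial Z_u\|^2\le Cd$. Hence $|v|+|\nabla_Zv|\le L^C(\sqrt d\,|W|+|\nabla_ZW|)$. By (9), the derivative is at most $L^CN^{-3/2}$ in absolute value. Integrate over $s$ and remove $\Xi$. ∎

## Appendix D: The expansion

For a list of sites $\boldsymbol u=(u_1,\dots,u_l)$, write $\partial_{\boldsymbol u}$ for the corresponding derivative in $x$.

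**Lemma 4.** *Fix a site $v$, and let $W$ be $x_v$ or $\dot x_v$. Let $\Phi$ be smooth, with derivatives of order at most $2n$ bounded by $e^{CL^2}(1+|x|)^{CL}$. Up to a negligible error,*
$$\mathbb E[W\Phi(x)]=\sum_{l=1}^{2n-1}\sum_{\boldsymbol u}c(v;\boldsymbol u)\,\mathbb E\,\partial_{\boldsymbol u}\Phi(x)+\mathcal R,$$
*where $|u_i-v|<2n\ell$. The coefficients do not depend on $\Phi$, and $|c(v;\boldsymbol u)|\le L^{Cl}$. If $W=\dot x_v$, those with $l=1$ vanish.*

*The remainder $\mathcal R$ is a signed mixture, of total weight at most $L^{Cn}$, of terms $\mathbb E[P\,\partial_{\boldsymbol u}\Phi(\tilde x)]$ with $l=2n$. Here $\tilde x$ is a damped version of $x$, and $P$ is a product of at most $2n+1$ factors taken from $W$ and the $x_u$ in the damped interval.*

*Proof.* Let $x^{[j]}$ be $x$ with the coordinates $|u-v|<j\ell$ set to zero. A term of type $(j,l)$ has the form
$$\mathbb E[P\,\partial_{\boldsymbol u}\Phi(x^{[j]})],$$
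where $\boldsymbol u$ has length $l\ge j$, and $P$ is a product of factors taken from $W$ and the deleted coordinates. We start with type $(0,0)$ and $P=W$.

Expand such a term by Taylor's formula about $x^{[j+1]}$, with integral remainder at total order $2n$. The leading term is $\mathbb E[P\,\partial_{\boldsymbol u}\Phi(x^{[j+1]})]$. Its two factors are separated by gaps of length $\ell$ on both sides, so their joint law is within $3\beta(\ell)$ of the product law. Up to a negligible error, the leading term therefore equals
$$\mathbb EP\cdot\mathbb E\,\partial_{\boldsymbol u}\Phi(x^{[j+1]}).$$
Next expand $\partial_{\boldsymbol u}\Phi(x)$ about $x^{[j+1]}$, and use the result to replace the last factor by $\mathbb E\,\partial_{\boldsymbol u}\Phi(x)$.

Every other term from these two expansions has type $(j+1,l')$ with $l'>l$, or is a remainder of the stated form. The procedure therefore ends within $2n$ steps. Each unit increase of $l$ adds one random factor and involves at most $L^C$ choices. By (A1), each factor costs at most $L^C$ when an expectation is taken. This proves the bounds on the weights.

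The coefficient of order zero is $\mathbb EW=0$. Those of order one are $\mathbb E[Wx_u]1\{|u-v|<\ell\}$, and they vanish for $W=\dot x_v$. ∎

*Diagrams.* A diagram is a connected multigraph, with loops allowed, whose vertices receive integer labels. Each end of an edge is located at the label of its vertex plus a fixed offset. At every vertex one offset is zero. The factors attached to a diagram are as follows.

- Edge $i$, with ends located at $u$ and $u'$, carries $A_{h_i}(u,u')$, taken to be zero outside $\mathcal U$.
- An *open* vertex has degree one and carries $x_v$, where $v$ is its label.
- A *closed* vertex carries a deterministic function of its label.

Summing the product over all labels gives a tensor $\Gamma_{h_1\dots h_k}$. The value of the diagram is $\mathbb E\langle\Gamma,\nabla^kF(Y)\rangle$. Let $\bar\Gamma$ be the tensor obtained by omitting the vertex factors and replacing $A_h$ by $\bar A_h$.

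**Lemma 5.** *A diagram with $k$ edges and $V$ vertices satisfies*
$$|\bar\Gamma|\le2N(CL)^kK^{-(V-1)/2}N^{-(k-V+1)/2}.$$

*Proof.* We have $|\bar\Gamma|^2=\sum\prod_{\rm edges}\pi$, where the sum is over pairs of labelings and
$$\pi(u,v;u',v')=\sum_h\bar A_h(u,v)\bar A_h(u',v').$$
Choose a rooted spanning tree. On each of the $k-V+1$ other edges, $\pi\le C/N$ by (Q2). Sum over the labels from the leaves of the tree towards the root. By (Q1), each tree edge contributes at most
$$\sup_{u,u'}\sum_{v,v'}\pi\le CdL^2/N\le CL^2/K.$$
The root has at most $(2N)^2$ pairs of labels. ∎

Since $K\le N$, the lemma gives
$$|\bar\Gamma|\le2N(CL)^kK^{-k/2}\tag{11}$$
for every diagram. If all degrees are at least two and one is at least three, then $V\le k-1$, and so
$$|\bar\Gamma|\le2(CL)^kK^{-(k-2)/2}.\tag{12}$$

**Lemma 6.** *Let $F$ be admissible, and put $\dot\Sigma_\theta=d\Sigma_\theta/d\theta$. Uniformly in $\theta$, $h$ and unit vectors $a$,*
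$$\frac d{d\theta}\mathbb EF(Y)=\tfrac12\langle\dot\Sigma_\theta,\mathbb E\nabla^2F(Y)\rangle+O(L^CK^{-1/2}),\tag{13}$$
$$\mathbb E[a^T(Y-\mu)\,\partial_hF(Y)]=\mathbb E[(\Sigma_\theta a)^T\nabla\partial_hF(Y)]+O(L^CK^{-1/2}).\tag{14}$$

*Proof.* The left side of (13) is
$$2\sum_{h,u,v}\mathbb E[\dot x_uA_h(u,v)x_v\,\partial_hF(Y)].$$
This is a diagram with one edge and two open vertices, one of which carries $\dot x$.

To *close* an open vertex, fix its label $v$ and apply Lemma 4, with $\Phi$ equal to the sum of the products of all other factors. By the product rule, each derivative $\partial/\partial x_{v+i}$ has one of two effects.

- If it acts on the derivative of $F$, it creates an edge from $v+i$ to a new open vertex, with a factor $2$.
- If it acts on an open vertex, it removes that vertex and attaches its edge to $v$ with offset $i$.

The result is again a sum of connected diagrams. A vertex closed with $l$ derivatives has degree $l+1\ge2$. Close the vertex carrying $\dot x$ first. By Lemma 4 it acquires degree at least three. After that, always close the oldest open vertex. Stop when no vertex is open, when there are at least $n$ edges, or when a remainder is produced.

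No term has more than $3n$ edges. Each end of an edge is attached to a closed vertex at most once. Each attachment involves at most $L^C$ choices and a weight of at most $L^C$. Thus the terms with $k$ edges have total deterministic weight at most $L^{Ck}$, and the accumulated errors from Lemma 4 are negligible.

A remainder has a vertex of degree $2n+1$, so it has at least $n$ edges. For each of the at most $2N$ labels of that vertex, apply Lemma 2 to the damped version of $x$. The random vertex factors and $P$ cost at most $L^{Ck}$ in $L^2$, and their total degree is below $10n$. By (11), the remainders and all other terms with at least $n$ edges contribute at most
$$CN^2\sum_{k\ge n}(L^CK^{-1/2})^k\le N^{-1}.$$

The other diagrams have no open vertex, so their tensors are deterministic. By (12) and Lemma 2, those with $k\ge3$ contribute at most
$$\sum_{k\ge3}L^{Ck}K^{-(k-2)/2}\le2L^{3C}K^{-1/2}.$$
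None has $k=1$. Those with $k=2$ sum to $\langle H,\mathbb E\nabla^2F\rangle$, for a symmetric matrix $H$ that does not depend on $F$.

To identify $H$, apply the same expansion to $F(y)=y_hy_{h'}$, which Lemma 4 allows. All terms with three or more edges vanish. Since the mean of $Y$ does not depend on $\theta$, we obtain $2H=\dot\Sigma_\theta$ up to a negligible error. This proves (13).

For (14), expand $\mathbb E[(x^TA_ax)\partial_hF(Y)]$ in the same way. The first edge now carries $A_a$, and $\partial_hF$ replaces $F$. Contracting an index with a unit vector does not increase a Euclidean norm, so (11) and (12) still apply.

The only new case is a diagram with all degrees equal to two, that is, a cycle. Apart from vertex weights, its entries are bounded by
$$\operatorname{tr}(\bar A_aS_1\bar A_{h_2}S_2\cdots\bar A_{h_k}S_k),$$
where the $S_i$ are shifts. For any matrix $H$, (Q2) and (Q1) respectively give
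$$\sum_h\operatorname{tr}(H\bar A_h)^2\le C|H|^2,\qquad \sum_h|H\bar A_h|^2\le CL^2K^{-1}|H|^2 .$$
Using the first bound once and the second $k-2$ times proves (12) for these cycles as well.

Hence the terms with $k\ge3$ again contribute $O(L^CK^{-1/2})$. Replacing $\partial_hF$ by constant and linear functions identifies the coefficients for $k=1$ and $k=2$ as $a^T\mu$ and $\Sigma_\theta a$, up to negligible errors. ∎

## Appendix E: Proofs of Theorems 1 and 2

Let $F^0$ be measurable with $|F^0|\le1$. Let $F$ be its convolution with the normal law of covariance $\eta^2I_d$, where $\eta=N^{-3}$. Bessel's inequality for Hermite polynomials gives $|\nabla^kF|\le\sqrt{k!}\,\eta^{-k}$, so $F$ is admissible.

*Proof of Theorem 1.* Put
$$T_\theta=(\Sigma_\theta\Sigma_G^{-1})^{-1/2}=(I_d+\Delta\Sigma_G^{-1}\cos^4\theta)^{-1/2}.$$
The eigenvalue bounds for $\Sigma_\theta$ give $\|T_\theta^{\pm1}\|\le L^C$. These matrices commute with each other, and
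$$T_\theta^{-1}\dot T_\theta=-\tfrac12\dot\Sigma_\theta\Sigma_\theta^{-1}.$$
The function $F_\theta(y)=F(T_\theta(y-\mu))$ is admissible. By (13) and the chain rule,
$$\frac d{d\theta}\mathbb EF_\theta(Y)=\frac12\sum_{h,h'}(\dot\Sigma_\theta)_{hh'}\,\mathbb E\Big[\partial_h\partial_{h'}F_\theta(Y)-\{\Sigma_\theta^{-1}(Y-\mu)\}_{h'}\,\partial_hF_\theta(Y)\Big]+O(L^CK^{-1/2}).$$
Apply (14) with $a$ proportional to column $h'$ of $\Sigma_\theta^{-1}$. Each expectation on the right is $O(L^CK^{-1/2})$, and by (5) so is the weighted sum.

Integrating over $[0,\pi/2]$ compares the smoothed test function at $T_0(Y-\mu)$ for $\theta=0$ with the same function at $Y-\mu$ for $\theta=\pi/2$. At both endpoints, Lemma 3 removes the smoothing noise. It also restores the sites outside $\mathcal U$, whose contribution is affine in $Z$. Take the supremum over $F^0$ and apply the map $y\mapsto\mu+T_0^{-1}y$ to both vectors. This gives (1). ∎

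*Proof of (2).* Let $F^0$ be invariant under multiplication by positive scalars. Let $\kappa_4$ be the fourth cumulant of $U_0$, and put $a_u=(A_h(u,u))_h$. Up to negligible errors,
$$\mu=\sum_ua_u,\qquad \Delta=\kappa_4\sum_ua_ua_u^T,$$
and $|a_u|\le CN^{-1/2}$ by (Q2).

Define $\bar a(h)=N^{-1/2}\sum_{i-j\equiv\pm h}\psi_i\psi_j$, and extend $w$ by zero. By (W3) and (A1),
$$\sum_u|a_u-1_{[1,N]}(u)\bar a|\le N^{-1/2}\sum_{i,j}|\psi_i\psi_j|\sum_u|w(u+i,u+j)-1_{[1,N]}(u)|\le\frac{C(qL+K)}{\sqrt N}.$$
It follows that
$$|\Delta-\kappa_4\mu\mu^T/N|\le C(L/K+K/N).\tag{15}$$

Scale invariance of $F^0$ and the heat equation give $y^T\nabla F(y)=-\eta^2\operatorname{tr}\nabla^2F(y)$. Differentiating in the direction $\mu$ yields
$$\langle\mu\otimes\mu,\nabla^2F(y)\rangle=-\langle\mu\otimes(y-\mu),\nabla^2F(y)\rangle-\mu^T\nabla F(y)-\eta^2\langle\mu\otimes I_d,\nabla^3F(y)\rangle .$$
We have $|\mu|\le C\sqrt N$ and $\|Y-\mu\|_2\le C\sqrt d$. Lemma 2 therefore gives
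$$N^{-1}|\mathbb E\langle\mu\otimes\mu,\nabla^2F(Y)\rangle|\le L^C\sqrt{d/N}\le L^CK^{-1/2}.$$
Apply Lemma 2 also to the difference in (15). The right side of (13) is then at most $L^C(K^{-1/2}+K/N)$ in absolute value. Integration over $\theta$ and Lemma 3 prove (2). ∎

*Proof of (3).* By (2), it suffices to treat IID Gaussian $x$. Let $\widehat S_x$ be the Daniell estimate computed from $x_1,\dots,x_N$. Then $(S(f_j)\widehat S_x(f_j))_j$ has exactly the law of $\boldsymbol S_W$. Let $Y^\circ$ be its lag coordinates. By (4), their matrices are
$$A_h^\circ=\sum_{h'}g(h,h')B_{h'},\qquad g(h,h')=\sum_{l:\,h'+l\equiv\pm h}\gamma_X(l).$$
The absolute row and column sums of $g$ are bounded. Hence the $A^\circ_h$ satisfy (Q1), (Q2) and (Q4).

We next bound $\|Y-Y^\circ\|_2$. By Parseval's identity, a squared norm in lag coordinates is comparable to $K$ times the sum of squares over $j=0,\dots,q-1$ in frequency coordinates. Since $w(t,t+l)=1+O(l^2/q^2)$, the two means differ by $O(q^{-2}+N^{-1})$ at each frequency.

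For the variances, let $P_j$ project onto the $K$ Fourier vectors in band $j$, so that $\sum_{j<q}P_j=I_N$. Put $\Psi^\circ=\sum_j\hat\psi(f_j)P_j$, padded with zero columns. The two estimates are $|P_j\Psi x|^2/K$ and $|P_j\Psi^\circ x|^2/K$.

The circulant matrix with transfer function $\hat\psi$ is within $\sum_j|\psi_j|\sqrt{2|j|}\le C$ of $\Psi$ in Euclidean norm. It is within $C\sqrt N/q$ of $\Psi^\circ$, since $\hat\psi$ is Lipschitz. The variance of the difference at $f_j$ is at most $CK^{-2}|P_j(\Psi-\Psi^\circ)|^2$. For $K\le\sqrt N$ we obtain
$$\|Y-Y^\circ\|_2^2\le CN(q^{-2}+N^{-1})^2+CK^{-1}(1+N/q^2)\le C/K .$$

In particular $\sum_h|A_h-A_h^\circ|^2\le C/K$. Thus all convex combinations of the two families satisfy (Q1)–(Q4). Lemma 2 with $k=1$ gives
$$\Big|\frac d{ds}\mathbb EF\{(1-s)Y^\circ+sY\}\Big|\le L^CK^{-1/2}.$$
Integration over $s$ and Lemma 3 complete the proof. ∎

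## Appendix F: Proof of Theorem 3

Here $K$ is unrestricted, and $Y_h=X^TB_hX$. For both families of tapers, $B_0=I_N/\sqrt N$, and the other $B_h$ have zero diagonal. The $Y_h$ are uncorrelated, and only the variance of $Y_0$ depends on the law of $U_0$. The correction in (1) therefore acts only on $Y_0$. We use the statistic
$$T=\sum_{h\ge1}Y_h^3 .$$

Put $\kappa_3=\mathbb EU_0^3$. For $h\ge1$, only triangles and triple edges contribute to the third moment, so
$$\mathbb EY_h^3=8\operatorname{tr}B_h^3+4\kappa_3^2\sum_{s,t}B_h(s,t)^3 .$$
For Bartlett tapers, $\sum_{s\ne t}w(s,t)^3=N(q-1)$. For Daniell tapers this sum is at least $N(3q/4-1)$, because at least $3K^2/4$ triples of integers in $(-K/2,K/2)$ sum to zero. Thus, for $q\ge2$,
$$\mathbb ET-\mathbb E_GT\ge cq/\sqrt N=c\sqrt{q/K}.\tag{16}$$

Under either law, a joint cumulant of $k\le6$ of the $Y_h$ is a sum over connected multigraphs with $k$ edges. The absolute row sums of $B_h$ are at most $bN^{-1/2}$, where $b=C\log(2K)$. Summing along a spanning tree bounds the cumulant by $Cb^kN^{1-k/2}$.

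Since the $Y_h$ with $h\ge1$ are centered and uncorrelated, it follows that $|\operatorname{cov}(Y_h^3,Y_{h'}^3)|\le Cb^6/N$ for $h\ne h'$. Their variances are bounded, so also $\mathbb EY_h^6\le C$. Hence
$$|\mathbb ET|\le Cqb^3/\sqrt N\le C\sqrt q,\qquad \operatorname{var}T\le C(q+q^2b^6/N)\le Cq .$$
The statistic $T$ is a polynomial of degree six in IID variables with all moments. Hypercontractivity [15], applied to the orthonormal polynomials of degree at most six at each site, gives $\|T\|_p\le C_p\sqrt q$ for each fixed $p$.

We may assume $\epsilon\le1/2$. Let $\varphi$ clip its argument to $[-R,R]$, where $R=C_\epsilon\sqrt q\,K^\epsilon$. Choose $p$ with $\epsilon(p-1)\ge1/2$. Under either law,
$$\mathbb E|T-\varphi(T)|\le\mathbb E|T|^p/R^{p-1},$$
which is at most one tenth of the bound in (16) if $C_\epsilon$ is large. The expectations of $\varphi(T)$ therefore differ by at least $c\sqrt{q/K}$. Dividing by $2R$ proves the claim for (1).

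For (2), use the scale-invariant statistic $T'=T(\sqrt N/Y_0)^3$. We have $\|Y_0/\sqrt N-1\|_4\le CN^{-1/2}$. Splitting according to whether $|Y_0/\sqrt N-1|\le1/2$ gives
$$\mathbb E|\varphi(T')-\varphi(T)|\le C\sqrt{q/N}+CR/N^2 .$$
For $q\ge q_0$ this is also at most one tenth of the bound in (16), and the same conclusion follows. ∎
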